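\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[numbers]{natbib}

\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cN{\mathcal{N}}
\newcommand\cP{\mathcal{P}}
\newcommand\cT{\mathcal{T}}
\newcommand\cU{\mathcal{U}}
\newcommand\cX{\mathcal{X}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\hQ{\hat Q}
\newcommand\tD{\tilde D}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumpt}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
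\newtheorem{remark}[theorem]{Remark}

\title{No Subgroup Too Small:\\ The Sample Complexity of Unweighted Subgroup Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subgroup fairness criterion of Kearns, Neel, Roth and Wu multiplies the disparity suffered by each group by the group's probability mass, and so leaves small groups unprotected. Some such discount is needed to \emph{audit} a classifier from data. We determine when it is needed to \emph{learn} one. We ask for a classifier whose error is within $\nu$ of the best $\gamma$-fair classifier in a given class, and whose disparity is at most $\gamma+\nu$ on every group in a class $\cG$, including groups absent from the sample. We show that this is achievable if and only if the \emph{unions} of groups from $\cG$ have finite VC dimension $s$.

We then find the worst-case sample complexity. It is $\Theta(s)^{\Lambda\pm O(1)}$, where $\Lambda=\ln(1+\gamma/\nu)/\ln\frac{1+2\gamma}{1-2\gamma}$, and $\Lambda=1/(4\nu)$ when $\gamma=0$. Removing the weights thus turns a quadratic dependence on $1/\nu$ into an exponential one. The lower bound holds for arbitrary learners, a benchmark class of two classifiers, and groups that each threshold a single attribute. It needs only three attributes; with two, polynomially many samples suffice. The results hold for statistical parity and, under a mild condition on the labels, for false positive rates.
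\end{abstract}

\section{Introduction}

Parity across a few coarse groups can conceal large disparities on their subgroups. \citet{KNRW} addressed this by requiring, for every group $g$ in a rich class $\cG$, that
\[
(\text{mass of } g)\times(\text{disparity of the classifier on } g)\le\gamma .
\]
They gave an oracle-efficient algorithm for learning the best such mixture of classifiers from a class $\cH$. By their generalization bounds, $\tilde O((\VC(\cH)+\VC(\cG))/\nu^2)$ examples suffice to come within $\nu$ in both error and fairness.

Under this definition, a group of mass below $\gamma$ may be treated in any way at all. Kearns et al.\ justify the first factor by the needs of statistical estimation. \citet{Foulds} object that it discounts the minorities that most need protection, but note that deleting it forfeits the generalization guarantees. For auditing, the factor or something like it is clearly required: a sample says nothing about the treatment of a group that it misses.

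A learner, however, chooses the classifier. It can be fair to a group it has never seen, by accepting the group's members at random at the base rate. If the rare groups together have little mass, this costs little accuracy. So one may hope to strengthen the learning guarantee of \cite{KNRW} by dropping the weights altogether. The obstacle is that groups overlap.

\begin{example}\label{ex}
Define the \emph{surplus} of a set of individuals as its mass of positive decisions in excess of the base rate. Suppose that three groups share a core and are otherwise disjoint. If the core has surplus $S$, exact parity forces surplus $-S$ on the rest of each group, so the union of the three has surplus $-2S$. Let this union be the core of three more groups, and repeat. After $N$ rounds we reach a set with surplus $(-2)^NS$. The decisions on half the population can in this way be dictated by the decisions on a core too small to appear in the data. A learner that plays safe on the core must have zero surplus all the way up, even if the most accurate classifier is perfectly fair and does nothing of the kind.
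\end{example}

A tolerance of $\nu$ lets the learner escape from such a chain, but only by $O(\nu)$ per round. We show that, whenever learning is possible at all, chains like this one are the worst obstruction.

\subsection{Our Results}

Let $s=s(\cG)$ be the VC dimension of the class of all unions of groups in $\cG$. Let $\cT_d$ be the class of groups $\{x_j\le t\}$ and $\{x_j>t\}$ over $d$ integer-valued protected attributes, such as age or income. It has $s(\cT_d)\le 2d$. Define
\[
\Lambda(\gamma,\nu)=\frac{\ln(1+\gamma/\nu)}{\ln\frac{1+2\gamma}{1-2\gamma}}\quad(0<\gamma<\tfrac12),
\qquad \Lambda(0,\nu)=\frac1{4\nu},
\]
and write $\Lambda$ for $\Lambda(\gamma,\nu)$. We prove three things.
\begin{itemize}
\item \textbf{A characterization.} The weights can be removed, for every $\cH$ of finite VC dimension, if and only if $s(\cG)<\infty$ (Theorems~\ref{thm:star} and~\ref{thm:upper}).
\item \textbf{The worst-case exponent.} About $(144s)^{\Lambda+4}$ examples always suffice (Theorem~\ref{thm:upper}). For $\cT_d$ with $d\ge3$, every learner needs $(4d)^{-9}(d-1)^{(1-2/d)^2\Lambda}$ examples, even when $|\cH|=2$ (Theorem~\ref{thm:lower}). The sample complexity $m$ of this problem therefore satisfies
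\[
\ln m=\Lambda\ln d\pm O(\Lambda+\ln d).
\]
\item \textbf{A threshold at three attributes.} For $d\le2$, the sample complexity of $\cT_d$ is bounded by a fixed polynomial in $1/\nu$, whatever $\gamma$ is (Theorem~\ref{thm:two}).
\end{itemize}

For large $d$, the second result says that competing with the best perfectly fair classifier takes roughly $d^{1/(4\nu)}$ examples. For small fixed $\gamma>0$ the cost is polynomial in $1/\nu$, but of degree roughly $(\ln d)/(4\gamma)$. The constants are not just asymptotic. With 18 protected attributes, the number used in the experiments of \cite{KNRW}, and with $\gamma=0$ and $\nu=0.01$, our construction forces more than $10^{18}$ examples.

We also cover the intermediate goal of protecting only the groups of mass above $\alpha$. Constrained empirical risk minimization does this with about $1/\alpha$ examples (Remark~\ref{rem:alpha}). This dependence on $\alpha$ is optimal for every class with $s=\infty$, including the linear threshold groups of \cite{KNRW}. For $\cT_d$ it is optimal until $1/\alpha$ reaches the lower bound above. Once $1/\alpha$ passes the upper bound, all smaller groups can be protected at no further cost.

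These are worst-case statements. We do not determine the constant in the base of the exponential, or the sample complexity of each individual class $\cG$.

\subsection{Further Related Work}

The closest negative result is that of \citet{Khani}, who show that the largest loss discrepancy over all groups cannot be estimated when groups are weighted equally, and can be estimated under suitable weights. That result concerns auditing. Our characterization shows that learning can remain possible where auditing is not.

For learning, \citet{Woodworth} give guarantees on unweighted disparities for two groups, with a sample size inversely proportional to the smallest group--label probability. The bounds of \citet{Agarwal} similarly depend on the number of examples behind each constraint. \citet{Yang} describe optimal fair classifiers for overlapping groups and study consistent estimators, and \citet{Kim} deal with sparse data by concentrating on sufficiently large sets of subgroups. Guarantees for multicalibration \cite{HKRR} and multi-group learning \cite{ToshHsu} also weaken as a group shrinks. Our upper bounds do not depend on group masses, and our lower bounds apply to learners that may output any randomized classifier.

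Several of our tools are borrowed. The parameter $s$ is the \emph{star number} of \citet{HY}, centered at the empty set, and Lemma~\ref{lem:union}(ii) is a form of their bound on the disagreement coefficient. Falling back on a safe action where data are lacking is the idea behind reliable learning \cite{RS}. Our random cutoff on a logarithmic scale was suggested by the theorem of \citet{CR} that the logarithm of a maximal function has bounded mean oscillation. The two-attribute result uses a standard circuit decomposition from network flow theory.

\section{Model and Preliminaries}

As in \cite{KNRW}, an example consists of features $X=(x,x')\in\cX\times\cX'$ and a label $y\in\{0,1\}$, drawn from an unknown distribution $\cP$. The attributes $x$ are protected, and a group is a subset of $\cX$. Domains are countable, so that no questions of measurability arise. A randomized classifier is a function $D:\cX\times\cX'\to[0,1]$ giving the probability of a positive decision, and $\err(D)=\mathbb E_\cP|D(X)-y|$. The class $\cH$ consists of binary classifiers and contains a constant one, and $\Delta_\cH$ is the set of its mixtures. We identify sets with their indicators.

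We treat two fairness notions together. For statistical parity (SP), let $Q$ be the distribution of $X$. For false positive (FP) fairness, let $Q$ be the distribution of $X$ given $y=0$. We write $Q[D]$ and $Q[D\mid g]$ for expectations under $Q$.

\begin{definition}[Unweighted Subgroup Fairness]
The \emph{disparity} of $D$ on a group $g$ with $Q(g)>0$ is $\beta_Q(g,D)=|Q[D\mid g]-Q[D]|$. We call $D$ \emph{$(\gamma,\alpha)$-fair} under $Q$ if $\beta_Q(g,D)\le\gamma$ for all $g\in\cG$ with $Q(g)>\alpha$. When $\alpha=0$ we call it \emph{uniformly $\gamma$-fair}.
\end{definition}

Since $D-Q[D]$ has mean zero, whenever $0<Q(g)<1$ we have
\begin{equation}\label{eq:comp}
Q(g)\,\beta_Q(g,D)=Q(g^c)\,\beta_Q(g^c,D).
\end{equation}

\begin{definition}[Sample Complexity]
Let $\OPT$ be the infimum of $\err(D)$ over uniformly $\gamma$-fair $D\in\Delta_\cH$. Let $m_{\cG,\cH}(\gamma,\nu,\alpha)$ be the least positive integer $m$ for which there is a learner with the following property. For every $\cP$, given $m$ independent examples, it outputs with probability at least $9/10$ a $(\gamma+\nu,\alpha)$-fair randomized classifier of error at most $\OPT+\nu$. If there is no such $m$, the value is $\infty$.
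\end{definition}

Throughout, $0\le\gamma\le1/4$, $0<\nu\le1/100$ and $0\le\alpha<1$, with $1/0=\infty$. We also fix a constant $0<\tau\le1/3$.

\begin{assumpt}\label{as}
For FP fairness, we consider only distributions with $\Pr[y=0\mid x]\ge\tau$ for all $x$ of positive probability. For SP we assume nothing.
\end{assumpt}

In both cases, every nonnegative function $F$ of $x$ alone satisfies $\mathbb E_\cP F\le Q[F]/\tau$.

\begin{remark}
Without some such assumption, FP fairness is unlearnable for a single group $g$. Put half the mass on a positive example inside $g$ and half on a negative example outside it, and let $\cH$ contain the indicator of $g$. An accurate classifier must nearly always accept the first point and reject the second. It becomes unfair once the first point is given an undetectably small probability of a negative label.
\end{remark}

\begin{definition}[Star Number \cite{HY}]
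Points $x_1,\dots,x_k\in\cX$ form a \emph{star} if there are $g_1,\dots,g_k\in\cG$ with $g_i\cap\{x_1,\dots,x_k\}=\{x_i\}$ for each $i$. Let $s(\cG)$ be the supremum of the sizes of stars.
\end{definition}

The groups witnessing a star are pairwise incomparable. Since $\cT_d$ is a union of $2d$ chains, $s(\cT_d)\le2d$. Conjunctions of $d$ Boolean attributes have $s=2^d$. Halfplanes have $s=\infty$, as points on a parabola show.

\begin{lemma}\label{lem:union}
(i) The class $\cU$ of all unions of groups from $\cG$, including the empty union, has VC dimension $s(\cG)$. (ii) For a finitely supported distribution $\mu$, the set $R_t=\bigcup\{g\in\cG:\mu(g)\le t\}$ has $\mu(R_t)\le s(\cG)\,t$ for all $t>0$.
\end{lemma}

\begin{proof}
Unions of the witnesses shatter a star. Conversely, if a union cuts a single point out of a set, then so does one of its members. This proves (i). For (ii), take a minimal family of groups of mass at most $t$ covering the support points in $R_t$. Each member contains a point lying in no other member, and these points form a star.
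\end{proof}

\subsection{Generalization Error}

Let $\hQ$ be the empirical distribution of $n$ independent draws from $Q$. We use the relative form of the VC theorem.

\begin{theorem}[\citet{LLS}]\label{thm:lls}
There is an absolute constant $C$ such that the following holds. Let $\cA$ be a class of sets and $\eps,p,\delta\in(0,1/2)$. If $n\ge C(\VC(\cA)\ln(1/p)+\ln(1/\delta))/(\eps^2p)$, then with probability at least $1-\delta$, every $E\in\cA$ satisfies $|Q(E)-\hQ(E)|\le\eps\max\{\hQ(E),p\}$.
\end{theorem}

Let $\cB$ be a class of sets containing the whole space, and apply the theorem to $\cA=\cB\cup\{B\cap g:B\in\cB,\,g\in\cG\}$. On the resulting event, every mixture $F$ of sets in $\cB$ satisfies
\begin{equation}\label{eq:uc}
|Q[F]-\hQ[F]|\le\eps,\qquad |Q[F\mid g]-\hQ[F\mid g]|\le2\eps\quad\text{for all $g\in\cG$ with }\hQ(g)\ge p .
\end{equation}
The second bound holds because the difference in question equals
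\[
\frac{Q[F\one_g]-\hQ[F\one_g]}{\hQ(g)}+Q[F\mid g]\,\frac{\hQ(g)-Q(g)}{\hQ(g)},
\]
and each term is at most $\eps$ in absolute value.

\section{Lower Bounds for Protecting Small Subgroups}

Both of our lower bounds use a single unprotected bit $x'$ and the class $\cH_0=\{0,h\}$, where $h(X)=x'$. Both hold for SP and for FP fairness.

\begin{theorem}\label{thm:star}
For every class $\cG$, we have $m_{\cG,\cH_0}(\gamma,\nu,\alpha)\ge\frac1{20}\min\{s(\cG),\lfloor1/(2\alpha)\rfloor\}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $d\ge3$,
\[
m_{\cT_d,\cH_0}(\gamma,\nu,\alpha)\ge(4d)^{-9}\min\left\{1/\alpha,\ (d-1)^{(1-2/d)^2\Lambda(\gamma,\nu)}\right\}.
\]
\end{theorem}

The starting point for both is that a learner cannot notice the deletion of a rare point.

\begin{lemma}\label{lem:delete}
Let $h$ be uniformly $\gamma$-fair under a distribution $Q$ on $\cX\times\{0,1\}$. Suppose that $m=m_{\cG,\cH_0}(\gamma,\nu,\alpha)$ is finite. Then there is a random classifier $D$ with the following property. For every point $X_0$ with $Q(X_0)<1$, with probability at least $4/5-2mQ(X_0)$:
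\begin{enumerate}
\item[(a)] $Q[|D-h|]\le6\nu$, and
\item[(b)] $D$ is $(\gamma+\nu,\alpha)$-fair under both $Q$ and $Q'=Q(\,\cdot\mid X\ne X_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\cP$ by letting $y=x'$ with probability $2/3$ given $X$. For SP, let $X$ have distribution $Q$. For FP, let $X$ have distribution proportional to $(1+x')Q(X)$, so that its distribution given $y=0$ is $Q$. In both cases the marginal of $X$ lies between $Q/2$ and $2Q$. Hence every classifier $D$ has
\[
\err(D)-\err(h)=\tfrac13\,\mathbb E_\cP|D-h|\ge\tfrac16\,Q[|D-h|].
\]
Let $D$ be the learner's output on $m$ examples from $\cP$. Since $\OPT\le\err(h)$, with probability at least $9/10$ it satisfies (a) and is fair under $Q$.

Let $\cP'$ be $\cP$ conditioned on $X\ne X_0$. It induces $Q'$, and both $\cP$ and $\cP'$ satisfy Assumption~\ref{as}. Their total variation distance is at most $2Q(X_0)$. The learner's guarantee on $\cP'$ therefore shows that $D$ is fair under $Q'$ with probability at least $9/10-2mQ(X_0)$. A union bound finishes the proof.
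\end{proof}

\subsection{Large Stars}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
If the bound fails, there is a star $x_1,\dots,x_k$ with $20m\le k\le1/(2\alpha)$. Let $Q$ be uniform on $\{x_1,\dots,x_k\}\times\{0,1\}$, so that $h$ is uniformly $0$-fair. Let $Q_i$ be $Q$ conditioned on $X\ne(x_i,0)$. For each $i$, the event in Lemma~\ref{lem:delete} has probability at least $4/5-m/k\ge3/4$. By averaging, some fixed $D$ satisfies (a) and is fair under $Q_i$ for at least $3k/4$ indices $i$.

Under $Q_i$, the witness $g_i$ consists of the single point $(x_i,1)$, of mass $1/(2k-1)>\alpha$. By (a) and $k\ge20$, we have $Q_i[D]\le\frac{40}{39}(\frac12+6\nu)<0.58$. So $D(x_i,1)<0.58+\gamma+\nu\le0.84$ for each of these indices. It follows that $Q[|D-h|]>\frac{3k}4\cdot\frac{0.16}{2k}=0.06\ge6\nu$, contradicting (a).
\end{proof}

\subsection{A Ladder of Threshold Groups}

We now realize Example~\ref{ex} inside $\cT_d$, with $d$ groups in each round.

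\paragraph{Parameters.}
Choose $w\in[1-2/d,3)$ such that, with $\lambda=1+dw$ and $\zeta=\frac{\lambda-1}{\lambda+1}$,
\begin{equation}\label{eq:w}
w-\zeta=2\gamma(1+w).
\end{equation}
Such a $w$ exists by continuity: the left side is $0$ at $w=1-2/d$, and exceeds $2\ge8\gamma$ at $w=3$. When $\gamma=0$ we take $w=1-2/d$. Note that $d-1\le\lambda\le4d$ and $\zeta\ge1-2/d$. Put
\[
\rho=\frac{d-1}{\lambda},\qquad t=\frac{1-\rho}{1+\rho}=\frac{2+dw-d}{d(1+w)} .
\]
Since $\zeta=dw/(2+dw)$, equation~\eqref{eq:w} says that $\zeta t=2\gamma$. Finally, let
\[
\Lambda_d=\frac{\ln(1+\gamma/\nu)}{\ln(1/\rho)}\quad\text{if }\gamma>0,\qquad\qquad\Lambda_d=\frac{\zeta}{4\nu}\quad\text{if }\gamma=0 .
\]

\begin{claim}\label{cl:lam}
$\Lambda_d\ge(1-2/d)^2\Lambda(\gamma,\nu)$.
\end{claim}

This short calculation is in Appendix~\ref{app}.

\paragraph{Points and groups.}
Fix an integer $N\ge2$. The protected attributes take the values $z_0=(1,\dots,1)$, $z_\top=(N+1,\dots,N+1)$, and $z_{i,j}$ for $1\le i\le N$ and $1\le j\le d$. The point $z_{i,j}$ has $j$th coordinate $i$ and all other coordinates $i+1$. For $0\le i\le N$, let $L_i$ consist of $z_0$ and all $z_{i',j}$ with $i'\le i$. On these points, for $1\le i\le N$,
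\[
g_{i,j}:=\{x_j\le i\}=L_{i-1}\cup\{z_{i,j}\}.
\]
Every other group of $\cT_d$ restricts to the empty set, the full set, or the complement of some $g_{i,j}$.

\paragraph{The distribution.}
Let $M_i=\lambda^{i-N}/2$, and define $Q$ as follows.
\begin{itemize}
\item The point $z_0$ has mass $M_0$. On it, $x'=1$ with probability $(1+\zeta)/2$.
\item The point $z_{i,j}$ has mass $wM_{i-1}$. On it, $x'=1$ if $i$ is even and $x'=0$ if $i$ is odd.
\item The point $z_\top$ has mass $1/2$. On it, $x'=1$ with probability $(1-(-1)^N\zeta)/2$.
\end{itemize}
Using $1+dw=\lambda$ and $dw-\zeta=\zeta\lambda$, induction on $i$ gives
\begin{equation}\label{eq:layers}
Q(L_i)=M_i,\qquad Q[2h-1\mid L_i]=(-1)^i\zeta .
\end{equation}
In particular $Q$ has total mass $1$ and $Q[h]=1/2$. By \eqref{eq:w},
\[
Q[2h-1\mid g_{i,j}]=(-1)^i\,\frac{w-\zeta}{1+w}=(-1)^i\,2\gamma ,
\]
so $h$ has disparity exactly $\gamma$ on $g_{i,j}$. Since $Q(g_{i,j})\le1/2$, its disparity on the complement is at most $\gamma$, by \eqref{eq:comp}. Thus $h$ is uniformly $\gamma$-fair for all of $\cT_d$.

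\begin{lemma}\label{lem:ladder}
If $2\le N\le\Lambda_d-7$ and $M_0>\alpha$, then $m_{\cT_d,\cH_0}(\gamma,\nu,\alpha)\ge\frac{4}{5w}\lambda^N$.
\end{lemma}

\begin{proof}
Suppose not, and apply Lemma~\ref{lem:delete} to $X_0=(z_{1,1},0)$. Since $2mQ(X_0)=mw\lambda^{-N}<4/5$, some fixed $D$ satisfies (a) and (b). Every $g_{i,j}$ contains $z_0$, so it has mass above $\alpha$ under both $Q$ and $Q'$. We track the signed disparities
\[
a_i=(-1)^i\bigl(Q[D\mid L_i]-Q[D]\bigr).
\]

\emph{Accuracy makes $a_N$ large.} Since $Q(L_N)=1/2$, we have $a_N=(-1)^NQ[(2\cdot\one_{L_N}-1)D]$. With $h$ in place of $D$, this expression equals $\zeta/2$ by \eqref{eq:layers}. So (a) gives
\begin{equation}\label{eq:top}
a_N\ge\zeta/2-6\nu .
\end{equation}

\emph{Fairness under $Q'$ makes $a_0$ small.} Let $g=g_{1,1}$. Then $Q'[D\mid g]=Q[D\mid L_0]$ and $Q'[D\mid g^c]=Q[D\mid g^c]$. Also $Q'(g)\le Q(g)\le M_1\le1/2$. By \eqref{eq:comp} and (b), both $Q[D]$ and $Q'[D]$ are within $2M_1(\gamma+\nu)$ of $Q[D\mid g^c]$. As $N\ge2$ and $d\ge3$, we have $4M_1\le2/\lambda\le\rho$. Therefore
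\[
a_0\le\beta_{Q'}(g,D)+|Q'[D]-Q[D]|\le(1+\rho)(\gamma+\nu).
\]

\emph{Fairness under $Q$ makes $a_i$ grow slowly.} On the support, $\sum_j\one_{g_{i,j}}=\one_{L_i}+(d-1)\one_{L_{i-1}}$. Integrating $(-1)^i(D-Q[D])$ against this identity gives
\[
M_ia_i-(d-1)M_{i-1}a_{i-1}\le d(1+w)M_{i-1}(\gamma+\nu).
\]
Dividing by $M_i$ and using $d(1+w)=\lambda+d-1$, we get $a_i\le\rho a_{i-1}+(1+\rho)(\gamma+\nu)$. Hence $a_N\le\bar a_N$, where for all $i\ge0$ we set
\[
\bar a_i=(1+\rho)(\gamma+\nu)\sum_{k=0}^i\rho^k=
\begin{cases}\frac\zeta2\,(1+\nu/\gamma)(1-\rho^{i+1})&\text{if }\gamma>0,\\ 2\nu(i+1)&\text{if }\gamma=0.\end{cases}
\]
In both cases $\bar a_i\le\zeta/2$ exactly when $i+1\le\Lambda_d$, and so this holds for all $i\le N+6$. For these $i$, using $\zeta t=2\gamma$,
\[
\bar a_{i+1}-\bar a_i=(1+\rho)(\gamma+\nu-t\bar a_i)\ge(1+\rho)\nu>\nu .
\]
Thus $a_N\le\bar a_N<\bar a_{N+6}-6\nu\le\zeta/2-6\nu$, which contradicts \eqref{eq:top}.
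\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be the largest integer, possibly negative, with $N\le\Lambda_d-7$ and $\lambda^N<1/(2\alpha)$. Since $\lambda\ge2$, we have $\lambda^N\ge\lambda^{-8}\min\{1/\alpha,\lambda^{\Lambda_d}\}$. If $N\ge2$, Lemma~\ref{lem:ladder} and $w<3$ give $m\ge\lambda^N/4$. If $N\le1$, then $m\ge1\ge\lambda^{N-1}$. In both cases $m\ge\lambda^N/(4d)$. Now use $d-1\le\lambda\le4d$ and Claim~\ref{cl:lam}.
\end{proof}

For $d=18$, $\gamma=0$ and $\nu=0.01$, the parameters are $w=\zeta=8/9$, $\lambda=17$ and $\Lambda_d>22$. With $\alpha=0$ and $N=15$, Lemma~\ref{lem:ladder} gives $m\ge0.9\cdot17^{15}>10^{18}$.

\section{A Learning Algorithm That Protects Every Subgroup}

We now show that a finite star number suffices for learning, and that the exponent $\Lambda$ is correct.

\begin{theorem}\label{thm:upper}
Let $1\le s=s(\cG)<\infty$ and $\delta\in(0,1/10]$. Given
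\[
(144s)^{\Lambda(\gamma,\nu)+4}\,\bigl(\VC(\cH)+\ln(1/\delta)\bigr)\,\poly(1/\nu,1/\tau)
\]
examples, Algorithm~\ref{alg} outputs, with probability at least $1-\delta$, a uniformly $(\gamma+\nu)$-fair classifier of error at most $\OPT+\nu$.
\end{theorem}

The function $\Lambda$ is nonincreasing in $\gamma$ (Claim~\ref{cl:mono}), so $\Lambda\ge\ln(1+1/(4\nu))/\ln3$. The factor $\poly(1/\nu)$ is therefore $2^{O(\Lambda)}$, and the estimate of $\ln m$ in the introduction follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\paragraph{Overview of the algorithm.}
\begin{itemize}
\item \textbf{Step 1: Fair ERM.} We find an accurate mixture $D$ that is fair on all groups of empirical mass at least a tiny threshold $\theta$.
\item \textbf{Step 2: A default rate.} On the union of all groups whose empirical mass is below a cutoff, we replace $D$ by a constant near the base rate. This protects those groups and barely affects much larger ones. It may badly hurt groups just above the cutoff.
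\item \textbf{Step 3: A random cutoff.} We spread the cutoff over about $\Lambda$ scales, each a factor $O(s)$ apart, so that no group is likely to be just above it.
\end{itemize}

From now on let $\eps=\tau\nu^2/8$ and $\sigma=\gamma+4\eps$. Note that $\eps<10^{-5}$ and $0<\sigma\le1/3$.

\subsection{Fair ERM on the Visible Groups}

Fix $\theta\in(0,1)$ and a class $\cB\supseteq\cH$ containing the whole space. Form $\hQ$ from the first $n$ examples (SP) or the first $n$ negative examples (FP). Call the sample \emph{good} if it has $n$ such examples, \eqref{eq:uc} holds with $p=\eps\theta$, and the empirical error of each member of $\cH$ is within $\nu/4$ of its true error. Take $n$ as in Theorem~\ref{thm:lls}. By that theorem, a Chernoff bound and the ordinary VC bound, a sample of size
\begin{equation}\label{eq:size}
O\!\left(\frac{(1+\VC(\cB)+\VC(\cG))\ln(1/(\eps\theta))+\ln(1/\delta)}{\tau\eps^3\theta}\right)
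\end{equation}
is good with probability at least $1-\delta$. Let $D$ minimize empirical error over $\Delta_\cH$ subject to
\begin{equation}\label{eq:erm}
\bigl|\hQ[(D-\hQ[D])\one_g]\bigr|\le(\gamma+3\eps)\,\hQ(g)+\eps\theta\qquad\text{for all }g\in\cG .
\end{equation}
This is a finite linear program over labelings of the sample, and a constant classifier is feasible. The constraints imply
\begin{equation}\label{eq:visible}
\beta_{\hQ}(g,D)\le\sigma\qquad\text{whenever }\hQ(g)\ge\theta .
\end{equation}
The next lemma says what a repair of $D$ has to achieve.

\begin{lemma}\label{lem:repair}
On a good sample, $\err(D)\le\OPT+\nu/2$. Suppose further that $\tD$ and $F$ are mixtures over $\cB$ such that:
\begin{enumerate}
\item[(i)] $F$ depends only on $x$, $|\tD-D|\le F$ everywhere, and $\hQ[F]\le2\eps$;
\item[(ii)] $\beta_{\hQ}(g,\tD)\le\xi$ for each group with $\hQ(g)\ge\theta$;
\item[(iii)] $|\tD-\hQ[\tD]|\le\xi$ at every point of each group with $\hQ(g)<\theta$.
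\end{enumerate}
Then $\tD$ is uniformly $(\xi+3\eps)$-fair under $Q$, and $\err(\tD)\le\OPT+\nu$.
\end{lemma}

\begin{proof}
Every uniformly $\gamma$-fair member of $\Delta_\cH$ satisfies \eqref{eq:erm}. This follows from \eqref{eq:uc} for groups with $\hQ(g)\ge\eps\theta$, and is trivial for the others. Hence $\err(D)\le\OPT+\nu/2$. Next,
\[
\err(\tD)-\err(D)\le\mathbb E_\cP F\le Q[F]/\tau\le3\eps/\tau\le\nu/2 .
\]
By \eqref{eq:uc}, the groups in (ii) have true disparity at most $\xi+3\eps$. The bound in (iii) is pointwise and $|Q[\tD]-\hQ[\tD]|\le\eps$, so the remaining groups have true disparity at most $\xi+\eps$.
\end{proof}

\begin{remark}\label{rem:alpha}
For $\alpha>0$, take $\theta=\alpha/2$ and let $\cB$ consist of $\cH$ and the whole space. On a good sample, $Q(g)>\alpha$ implies $\hQ(g)\ge\theta$, so $D$ itself is $(\gamma+7\eps,\alpha)$-fair. Thus
\[
m_{\cG,\cH}(\gamma,\nu,\alpha)\le\alpha^{-1}\ln(2/\alpha)\,(1+\VC(\cH)+\VC(\cG))\,\poly(1/\nu,1/\tau).
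\]
\end{remark}

\subsection{Defaulting at a Random Cutoff}

Let $b=\hQ[D]$. To obtain the exact exponent we use a default rate $q$ slightly different from $b$. Let $q$ be the point of $[0,1]$ nearest to $\frac12+\frac{b-1/2}{1-4\sigma^2}$. The following is checked in Appendix~\ref{app}.

\begin{claim}\label{cl:q}
We have $|q-b|\le2\sigma^2$ and $(1-q)(b+\sigma)\le(b+\sigma-q)\,\frac{1+2\sigma}{4\sigma}$.
\end{claim}

Let $R_t=\bigcup\{g\in\cG:\hQ(g)\le t\}$, a subset of the whole domain. Let $D_t$ equal $q$ on $R_t$ and $D$ elsewhere. Given $\eta>0$, set
\[
\kappa=\frac{\ln\frac{1+2\sigma}{1-2\sigma}}{\ln(144s)},\qquad A=1+\frac{\eta}{\sigma(1+2\sigma)},\qquad \ell=\frac1\kappa\ln\frac A{A-1}.
\]
Then $A\kappa e^{-\kappa v}$ is a probability density on $[0,\ell]$, and we define
\begin{equation}\label{eq:out}
\tD=\int_0^\ell A\kappa e^{-\kappa v}\,D_{\theta e^v}\,dv .
\end{equation}

\begin{lemma}\label{lem:cutoff}
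Every group with $\hQ(g)\ge\theta$ satisfies $|\hQ[\tD\mid g]-b|\le\sigma+\eta$. Moreover, $e^\ell\le(144s)^{\Lambda(\sigma,\eta)+1/2}$.
\end{lemma}

\begin{proof}
We bound $\hQ[\tD\mid g]$ from above. The lower bound follows on replacing $D,b,q$ by $1-D,1-b,1-q$. Put
\[
\sigma_+=b+\sigma-q,\qquad c=\sigma_+\,\frac{1-2\sigma}{4\sigma}.
\]
By Claim~\ref{cl:q}, $\sigma(1-2\sigma)\le\sigma_+\le\sigma(1+2\sigma)$. In particular $c\ge(1-2\sigma)^2/4\ge1/36$.

Write $\hQ(g)=\theta e^r$ with $r\ge0$. For a fixed $v$, let $R=R_{\theta e^v}$ and
\[
\psi(v)=\hQ[D_{\theta e^v}\mid g]-q=\hQ[(D-q)\one_{R^c}\mid g].
\]
If $v\ge r$, then $g\subseteq R$ and $\psi(v)=0$. If $v<r$, we have two bounds. First, $(D-q)\one_{R^c}\le(1-q)D$ pointwise, so \eqref{eq:visible} and Claim~\ref{cl:q} give
\[
\psi(v)\le(1-q)(b+\sigma)\le\sigma_++c .
\]
Second, \eqref{eq:visible} and Lemma~\ref{lem:union}(ii) give
\[
\psi(v)\le\hQ[D\mid g]-q+\hQ(R\mid g)\le\sigma_++se^{v-r}.
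\]
With $K=36s$, these combine to $\psi(v)\le\sigma_++c\min\{1,Ke^{v-r}\}$. This bound is nonnegative, so we may integrate it over all of $[0,r]$ even if $r>\ell$. Substituting $u=r-v$,
\[
\hQ[\tD\mid g]-q\le A\sigma_+(1-e^{-\kappa r})+Ac\,e^{-\kappa r}\int_0^\infty\kappa e^{\kappa u}\min\{1,Ke^{-u}\}\,du .
\]
Since $\kappa\le\ln5/\ln144<1/2$, we have $1-\kappa\ge4^{-\kappa}$. The last integral thus equals
\[
\frac{K^\kappa}{1-\kappa}-1\le(4K)^\kappa-1=\frac{4\sigma}{1-2\sigma}=\frac{\sigma_+}{c}.
\]
The terms involving $r$ now cancel, leaving
\[
\hQ[\tD\mid g]\le q+A\sigma_+=b+\sigma+(A-1)\sigma_+\le b+\sigma+\eta .
\]

For the bound on $\ell$, note that $e^{\kappa\ell}=1+\sigma(1+2\sigma)/\eta\le(1+2\sigma)(1+\sigma/\eta)$, and that $\ln(1+2\sigma)\le\frac12\ln\frac{1+2\sigma}{1-2\sigma}$.
\end{proof}

We take $\eta$ slightly below $\nu$ to leave room for sampling error. This changes the exponent very little, as we verify in Appendix~\ref{app}.

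\begin{claim}\label{cl:mono}
The function $\Lambda$ is nonincreasing in its first argument. For $\eta=\nu/(1+2\nu)$, we have $\eta\le\nu-\nu^2$ and $\Lambda(\sigma,\eta)\le\Lambda(\gamma,\nu)+1/2$.
\end{claim}

\begin{algorithm}[h]
\caption{Fair ERM with a Random Cutoff}\label{alg}
\begin{enumerate}
\item Set $\eta=\nu/(1+2\nu)$ and $\theta=\eps\,(144s)^{-\Lambda(\gamma,\nu)-2}$.
\item Find $D\in\Delta_\cH$ of least empirical error subject to \eqref{eq:erm}.
\item Output the classifier $\tD$ of \eqref{eq:out}. On input $(x,x')$, it draws $v\in[0,\ell]$ with density $A\kappa e^{-\kappa v}$. If $x$ lies in a group of empirical mass at most $\theta e^v$, it accepts with probability $q$. Otherwise it follows $D$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cB$ consist of the whole space and all sets $R$, $f\cup R$ and $f\setminus R$ with $f\in\cH$ and $R\in\cU$. By Lemma~\ref{lem:union}(i) and Sauer's lemma, $\VC(\cB)=O(\VC(\cH)+s)$ and $\VC(\cG)\le s$. Since $\Lambda\le1/(4\nu)$, the sample size \eqref{eq:size} is within the stated bound. Assume that the sample is good.

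Each $D_t$ is a mixture over $\cB$: draw $f$ from $D$, and use $f\cup R_t$ with probability $q$ and $f\setminus R_t$ otherwise. Hence $\tD$ is a mixture over $\cB$ too. Let $F$ be the indicator of $R_{\theta e^\ell}$, so that $|\tD-D|\le F$. By Lemmas~\ref{lem:union} and~\ref{lem:cutoff} and Claim~\ref{cl:mono},
\[
\hQ[F]\le s\theta\,(144s)^{\Lambda+1}\le\eps .
\]
This gives condition (i) of Lemma~\ref{lem:repair}, and also $|\hQ[\tD]-b|\le\eps$. By Lemma~\ref{lem:cutoff}, condition (ii) holds with $\xi=\sigma+\eta+\eps$. A group with $\hQ(g)<\theta$ lies inside every $R_{\theta e^v}$, so $\tD=q$ on all of it. Since $|q-b|\le\sigma$, condition (iii) holds as well. Finally, $\xi+3\eps=\gamma+\eta+8\eps\le\gamma+\nu$.
\end{proof}

\begin{remark}
The algorithm can be run with the cost-sensitive classification oracles of \cite{KNRW}, in time polynomial in the sample size (for rational parameters, rounding $\theta$ down). For each sign, \eqref{eq:erm} is linear in $\one_g$, so two calls to the oracle for $\cG$ find a violated constraint. The oracle for $\cH$ optimizes linear functions over the labelings of the sample. The ellipsoid method \cite{GLS} then solves the program and writes its solution as a mixture. At prediction time, one call to the oracle for $\cG$ finds the lightest group containing $x$.
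\end{remark}

\begin{remark}
The output need not lie in $\Delta_\cH$, and this is unavoidable even for $\cH_0$ and one group $g$. Let $x'$ be a fair coin at a single point outside $g$, with labels as in Lemma~\ref{lem:delete}. An accurate mixture puts weight at least $1-12\nu\ge0.88$ on $h$. If we add an undetectably small mass inside $g$ with $x'=1$, its disparity on $g$ exceeds $0.4$.
\end{remark}

\section{Two Protected Attributes}

With two groups per round in Example~\ref{ex}, the surplus changes sign but does not grow. We show that no other arrangement of thresholds on two attributes has an exponential cost either.

\begin{theorem}\label{thm:two}
For $d\le2$, we have $m_{\cT_d,\cH}(\gamma,\nu,0)\le(1+\VC(\cH))\,\poly(1/\nu,1/\tau)$, where the polynomial does not depend on $\gamma$.
\end{theorem}

We use two classical facts. A family of sets is \emph{laminar} if any two members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular \cite[Theorem~41.11]{Schrijver}. Next, every vector in the kernel of a matrix is a sum of kernel vectors of minimal support, each agreeing with it in sign wherever the summand is nonzero \cite{Rockafellar}. For a totally unimodular matrix with $k$ rows, Cramer's rule shows that each summand is a positive multiple of a $\{0,\pm1\}$ vector with at most $k+1$ nonzero entries.

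\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\theta=\eps^4$. Let $\cB$ consist of the sets $(f\cap W_1)\cup(f^c\cap W_0)$, where $f\in\cH$ and each $W_i\subseteq\cX$ is a union of at most $\eps^{-4}$ axis-parallel boxes, possibly unbounded. Then $\VC(\cB)\le O(\VC(\cH))+\poly(1/\eps)$, so \eqref{eq:size} is within the stated bound. Assume that the sample is good, and let $D$ solve the program \eqref{eq:erm}. Put $D_*=\eps+(1-2\eps)D$ and $b=\hQ[D_*]$. This classifier takes values in $[\eps,1-\eps]$ and still satisfies \eqref{eq:visible}.

\emph{A net of groups.} Call a group \emph{minor} if it has the form $\{x_j\le t\}$ and empirical mass at most $1/2$, or the form $\{x_j>t\}$ and empirical mass below $1/2$. Every group is minor or has a minor complement. The minor groups form at most four chains. Those on a given attribute are laminar, because opposite half-lines that intersect have total mass at least $1$. From each chain and each range $[\theta(1+\eps)^i,\theta(1+\eps)^{i+1})$ with $i\ge0$, choose one minor group with empirical mass in that range, if one exists. The resulting family $\cN$ has size $k\le4+32\eps^{-1}\ln(1/\eps)$, so $k+2\le1/(4\eps^2)$.

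\emph{Cancelling the surplus on rare groups.} Let $R=R_\theta$. It is a union of at most four threshold groups, and $\hQ(R)\le4\theta$. Together, $\cN$ and $R$ partition $\cX$ into cells. Let $u_c=\hQ[(D_*-b)\one_c]$ for each cell $c$, and let $J$ be the incidence matrix of $\cN$ against the cells. The matrix $[J\mid -I]$ is totally unimodular, and $(u,Ju)$ lies in its kernel.

Decompose this vector as above, and discard each summand that is nonzero on some cell inside $R$. Since signs agree, the coefficients of the discarded summands add up to at most $\sum_{c\subseteq R}|u_c|\le4\theta$. What remains is a vector $(u',Ju')$ in which each $u'_c$ lies between $0$ and $u_c$, and
\[
u'_c=0\ \text{ for }c\subseteq R,\qquad|(Ju')_g|\le|(Ju)_g|\le\sigma\hQ(g)\ \text{ for }g\in\cN,\qquad\|u-u'\|_1\le4\theta(k+1).
\]

\emph{The repaired classifier.} On each cell, let $\tD=(1-\pi_c)D_*+\pi_ce_c$, where $\pi_c,e_c\in[0,1]$ are chosen so that $\hQ[(\tD-b)\one_c]=u'_c$. Inside $R$, take $\pi_c=1$ and $e_c=b$. Outside $R$, take $\pi_c=0$ if $u'_c=u_c$. Otherwise take $e_c=1$ if $u'_c>u_c$, and $e_c=0$ if $u'_c<u_c$. A suitable $\pi_c$ exists because the required mean on $c$ lies between $b$ and the present mean. As $|e_c-D_*|\ge\eps$, it satisfies $\eps\pi_c\hQ(c)\le|u_c-u'_c|$. Viewing $\pi$ as a function of $x$, we obtain
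\[
\hQ[\pi]\le4\theta+4\theta(k+1)/\eps\le4\eps^3(k+2)\le\eps .
\]
In particular $|\hQ[\tD]-b|\le\eps$.

\emph{Verification.} Let $F=\eps+(1-\eps)\pi$. Both $\tD$ and $F$ have the form $p_1D+p_0(1-D)$, with $p_0,p_1\in[0,1]$ constant on cells. The superlevel sets of $p_0$ and $p_1$ are unions of at most $(k+5)^2\le\eps^{-4}$ boxes. So both functions are mixtures over $\cB$, and condition (i) of Lemma~\ref{lem:repair} holds.

Take $\xi=\sigma+2\eps$. Condition (iii) holds because $\tD=b$ on $R$. A minor group $g$ with $\hQ(g)\ge\theta$ is nested with a member of $\cN$ whose mass is within a factor $1+\eps$ of its own. The means of $\tD$ on these two groups differ by at most $\eps$, so $\beta_{\hQ}(g,\tD)\le\xi$. Thus all minor groups of positive empirical mass have disparity at most $\xi$. By \eqref{eq:comp}, so do their complements, and a group of empirical mass $1$ has disparity $0$. This proves (ii). Since $\xi+3\eps=\gamma+9\eps\le\gamma+\nu$, Lemma~\ref{lem:repair} completes the proof.
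\end{proof}

\appendix

\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Claim~\ref{cl:lam}]
Since $\zeta\ge1-2/d$, it suffices to show that $\Lambda_d\ge\zeta^2\Lambda$. If $\gamma=0$, then $\Lambda_d=\zeta\Lambda$. Otherwise $\ln(1/\rho)=2\artanh t$ and $2\gamma=\zeta t$, so
\[
\Lambda_d/\Lambda=\artanh(\zeta t)/\artanh(t).
\]
We have $t=\frac{\lambda-(d-1)}{\lambda+(d-1)}\le\zeta$, and hence $t^2\le\zeta t=2\gamma\le1/2$. The function $\artanh(u)/u^2$ is nonincreasing on $(0,1/\sqrt2\,]$, because $u/(1-u^2)\le2u\le2\artanh u$ there. Comparing its values at $\zeta t$ and $t$ gives $\Lambda_d/\Lambda\ge\zeta^2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:q}]
Put $B=2b-1$, $Y=2\sigma$ and $Z=2q-1$, so that $Z$ is the point of $[-1,1]$ nearest to $B/(1-Y^2)$. If $|B|\le1-Y^2$, then $|Z-B|=|Z|Y^2\le Y^2$. Otherwise $|Z-B|=1-|B|\le Y^2$. This gives $|q-b|\le2\sigma^2$.

For the second inequality, $4Y$ times its right side minus its left side is
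\[
(B+Y-Z)(1+Y)-Y(1-Z)(1+B+Y)=B-Z(1-Y^2)+BYZ .
\]
If $|B|\le1-Y^2$, this equals $BYZ\ge0$. If $B>1-Y^2$, then $Z=1$ and it equals $(1+Y)(B+Y-1)\ge0$. If $B<-(1-Y^2)$, then $Z=-1$ and it equals $(1-Y)(1+B+Y)\ge0$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:mono}]
As $\gamma$ increases, $\ln(1+\gamma/\nu)/\gamma$ decreases from $1/\nu$, while $\gamma^{-1}\ln\frac{1+2\gamma}{1-2\gamma}$ increases from $4$. Their ratio $\Lambda$ is therefore nonincreasing on $[0,1/2)$. Next, $\nu-\eta=2\nu^2/(1+2\nu)\ge\nu^2$. Finally, the derivative of $\Lambda(\gamma,\nu)$ with respect to $1/\nu$ is at most $1/4$, and $1/\eta-1/\nu=2$. So $\Lambda(\sigma,\eta)\le\Lambda(\gamma,\eta)\le\Lambda(\gamma,\nu)+1/2$.
\end{proof}

\end{document}
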